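\documentclass[letterpaper,11pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Inverting Differentially Private Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karwa and Vadhan bound the size of a differentially private confidence set from below using only the privacy of each hypothesis test that the set induces. We ask for the converse: can tests that are private one at a time be turned into a single private confidence set? We answer this for tests whose acceptance probability is quasi-concave in the parameter. In one dimension, every such family of $\eps$-private tests yields an $O_\eta(\eps)$-private interval with no loss of coverage and a factor $1+\eta$ in expected length, whatever the model, sample size or parameter range. In dimension $d$, if the volume may grow by $A^d$ with $A\ge2$, the optimal loss in the privacy parameter is $(d\,e^{d/A^2})^{\Theta(1)}$ up to a constant factor, and it is $\Theta(d)$ for all $A\ge\sqrt d$. The exponential loss also appears in sample complexity, even under approximate privacy. The upper bound reduces inversion to enclosing a convex body from uniform samples, and its sharp form uses the solution of Bourgain's slicing problem.
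\end{abstract}

\section{Introduction}

\subsection{Overview}

Differential privacy \citep{DMNS} now has one large literature on hypothesis tests and another on confidence sets. Classical statistics needs only one. To build a confidence set, we test every value of the parameter and report the values that are accepted.

Half of this duality plainly survives privacy. If a confidence set $S$ is private, then so is the test that accepts $\theta$ when $\theta\in S$. The lower bound of \citet{KV} for a normal mean rests on this half alone. They write the expected size of $S$ as $\int\P(\theta\in S)\,d\theta$, and apply privacy to one event $\{\theta\in S\}$ at a time. The privacy of the set as a whole is never used, and yet their algorithms match the bound up to logarithmic factors.

We ask whether this is special to the normal mean, or whether private tests can always be inverted. We want three things from an inversion.

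\paragraph{Coverage:} It should be conservative in the sense of Karwa and Vadhan. It should be valid at every sample size, under every model for which the tests are valid.

\paragraph{Size:} It should be about as small as the set of accepted values.

\paragraph{Privacy:} Its privacy parameter should be a bounded multiple of that of one test, although infinitely many tests are involved.

\subsection{Tests and Confidence Sets}

Let $x\in\Omega^n$ be a dataset and $\theta\in\R^d$ a parameter. We describe a family of randomized tests by the probability $\varphi_x(\theta)$ of \emph{accepting} $\theta$ on input $x$. Values outside the parameter space have $\varphi_x(\theta)=0$. The tests have level $\alpha$ in a model if $\E_P[\varphi_X(\theta(P))]\ge1-\alpha$ for every distribution $P$ in the model.

Running all the tests with one uniform variable $U\in(0,1)$ gives the $(1-\alpha)$-level confidence set $\{\theta:\varphi_x(\theta)\ge U\}$. By the identity of \citet{Pratt}, its expected volume is
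$$\Pi(x)=\int_{\R^d}\varphi_x(\theta)\,d\theta .$$
This set is always convex (an interval, if $d=1$) exactly when $\varphi_x$ is quasi-concave. That is the case we study.

\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if they differ in one record. A randomized algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} if $\P(M(x)\in E)\le e^\eps\,\P(M(x')\in E)+\delta$ for all neighbors $x,x'$ and all events $E$. When $\delta=0$ we say \emph{$\eps$-private}.

\begin{definition}[Convex private family]
A measurable map $\varphi:\Omega^n\times\R^d\to[0,1]$ is a \emph{convex $\eps$-private family} if the test of each fixed $\theta$ is $\eps$-private, and for each $x$ the function $\varphi_x$ is quasi-concave with $\Pi(x)<\infty$.
\end{definition}

For example, take a bounded convex parameter space and a statistic $T(x,\theta)$ that is quasi-convex in $\theta$ and changes by at most $\Delta$ between neighbors. Accept $\theta$ when $T(x,\theta)$ plus Laplace noise of scale $\Delta/\eps$ is below a threshold. The sign test for a median has this form, with $T=\max(\#\{i:x_i<\theta\},\#\{i:x_i>\theta\})$. It also shows the difficulty. Each decision is private, but the accepted values form an interval whose endpoints are typically two of the records.

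\begin{definition}[Inversion]
An \emph{$A$-inversion} of $\varphi$ is a randomized algorithm that outputs a measurable set $S(x)\subseteq\R^d$ such that, for all $x$ and $\theta$,
$$\P(\theta\in S(x))\ge\varphi_x(\theta)\qquad\text{and}\qquad\E[\vol S(x)]\le A^d\,\Pi(x).$$
The \emph{price of inversion} $F(d,A)$ is the infimum of all $F$ such that, for all $\Omega$, $n$ and $\eps\in(0,1]$, every convex $\eps$-private family on $\R^d$ has an $F\eps$-private $A$-inversion.
\end{definition}

The factor $A$ is measured on the scale of length. Both conditions hold dataset by dataset, so no model enters the definition. Whenever the tests have level $\alpha$, an inversion has coverage at least $1-\alpha$.

\subsection{Inference by Test Inversion with Differential Privacy}

Inversion is free when all the tests are computed from one private summary. \citet{AS} obtain optimal binomial inference in this way, and \citet{AW} invert simulation-based tests of a given summary. \citet{AV} show that a single private test can be upgraded to a private $p$-value at no cost. In general, though, a good private test is tailored to its null hypothesis, as with the clamped likelihood ratios of \citet{CKMSU} (see also \citealp{CPA}). Then there is no common summary. Composing the tests along a grid or a binary search has a cost that grows with the range and the precision.

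Private confidence sets have therefore mostly been designed directly, for example for normal means \citep{KV,Du}, for medians \citep{Drechsler}, for M-estimators \citep{CCA}, and by resampling \citep{PSLM}.

The closest techniques come from private geometry. There one finds a point at which a quasi-concave score is large \citep{BNS,KSS}, or approximates a depth region or the John ellipsoid of a point set \citep{GS,MOS}. Those guarantees depend on a grid, a range or a non-degeneracy condition on the data. We know of no earlier general theorem on inverting private tests, positive or negative.

\subsection{Our Results}

Throughout, $c$ and $C$ are positive universal constants.

\paragraph{One Dimension:} For a real parameter the duality holds, with an arbitrarily small loss in length.

\begin{theorem}[one dimension]\label{thm:one}
For every $\eta\in(0,1]$,
$$F(1,1+\eta)\le C\,\eta^{-2}\log^2(2/\eta),$$
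and the inversion always outputs an interval.
\end{theorem}

There is no dependence on the range of the parameter, the scale of the data, $n$ or $\alpha$.

It follows that the lower bound method of Karwa and Vadhan, applied to one-sided hypotheses, is tight up to constants in \emph{every} model. Let $\mathcal P$ be any set of distributions on $\Omega^n$ and $\theta:\mathcal P\to\R$ any functional. Fix $\alpha$ and $P_0\in\mathcal P$, and put $\theta_0=\theta(P_0)$. Let $H_t$ be the hypothesis $\theta(P)\ge t$ if $t>\theta_0$, and $\theta(P)\le t$ if $t<\theta_0$. Let $\beta_\eps(t)$ be the infimum of the probability of acceptance under $P_0$, over $\eps$-private level-$\alpha$ tests of $H_t$. Let $\mathcal L_\eps$ be the infimum of $\E_{P_0}[\vol\conv(I\cup\{\theta_0\})]$ over $\eps$-private intervals $I$ with coverage $1-\alpha$ on all of $\mathcal P$. This charges an interval for its length and for the distance by which it misses.

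\begin{theorem}[testing bounds are tight]\label{thm:tight}
For every model, functional, $P_0$, $\alpha$ and $\eps\in(0,1]$,
$$\tfrac15\,\mathcal L_{C\eps}\ \le\ \int_\R\beta_\eps(t)\,dt\ \le\ \mathcal L_\eps .$$
\end{theorem}

No convexity is assumed here. As in Pratt's non-private theory, the interval that attains the bound may depend on $P_0$.

\paragraph{Higher Dimensions:} Our main result describes how the duality degrades with the dimension.

\begin{theorem}[price of inversion]\label{thm:main}
$F(d,A)$ is finite for all $d\ge1$ and $A>1$. For all $A\ge2$,
$$\max\left\{d,\ \frac{c\,d}{\log A}\,e^{cd/A^2}\right\}\ \le\ F(d,A)\ \le\ C\,d\,e^{Cd/A^2}.$$
The upper bound is attained with convex outputs. The lower bound holds for arbitrary measurable outputs, and for each fixed $\eps\in(0,1]$.
\end{theorem}

So the price is exponential in $d$ for constant $A$. It is polynomial exactly when $A=\Omega(\sqrt{d/\log d})$. It falls to $\Theta(d)$ at $A=\sqrt d$, and no further sacrifice of volume brings it below $d$.

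\paragraph{Sample Complexity:} The exponential loss is not caused by pure privacy, or by asking for guarantees on every dataset. Let $B$ be the Euclidean unit ball in $\R^d$.

\begin{theorem}[exponential separation]\label{thm:sep}
Let $2\le A\le c\sqrt d$ and $\alpha\in(0,1/2]$. There is a model of iid records, with an identifiable parameter $\theta(P)\in B$, for which both of the following hold.
\begin{enumerate}
\item For every $\eps\in(0,1]$ and $n\ge(d\log(2A)+\log(1/\alpha))/\eps$, there is a convex $\eps$-private family of level-$\alpha$ tests with $\E_P[\Pi(X)]\le A^{-d}\vol B$ for all $P$.
\item If $n\le e^{cd/A^2}/100$ and $\delta\le1/(100n)$, then every $(1,\delta)$-differentially private $(1-\alpha)$-level confidence set has $\E_P[\vol S]\ge\frac13\vol B$ for some $P$.
\end{enumerate}
\end{theorem}

With $A=2$ and constant $\eps$ and $\alpha$, private tests reject all but a $2^{-d}$ fraction of the parameter space from $O(d)$ samples. A private confidence set needs $e^{\Omega(d)}$ samples to exclude more than two thirds of it.

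Section~\ref{sec:assume} shows that Theorem~\ref{thm:one} fails without quasi-concavity, and treats tests with $\delta>0$.

\subsection{Techniques}

\paragraph{Algorithms:} Consider a problem with no privacy in it. We are given $N$ uniform points from an unknown convex body $K$, and must output a superset of $K$ whose volume is not much larger. We show that any rule for this problem gives an inversion with privacy $O(N\eps)$.

The algorithm first selects a volume $v$ privately. It then draws $N$ points by the exponential mechanism and applies the rule to them. The score of a tuple compares the least plausible of its points with the most plausible value that the rule leaves out. Some convex body of volume $v$ fits between the level sets of $\varphi_x$. Tuples from that body on which the rule succeeds get the top score, and this bounds the normalizing constant from below. Integrability of $\varphi_x$ bounds how fast the lower level sets grow, and this replaces the usual assumption on the range.

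Our rule is a dilated convex hull. With $N=d\,e^{O(d/\tau)}$ points, dilation by $\tau$ covers $K$, by an argument of \citet{Naszodi} (see also \citealp{BCH}). The hull itself has volume only $(C/\sqrt\tau)^d\vol K$, by a theorem of \citet{DGT} and the slicing theorem of \citet{KL}. Hence $A=O(\sqrt\tau)$.

\paragraph{Lower Bounds:} A polytope in $B$ with $e^{cd/A^2}$ vertices has volume at most $A^{-d}\vol B$. A test answers one question about such a polytope. A small set that contains its vertices reveals something about every one of them. We turn this into a packing argument for pure privacy, in the style of \citet{HT}. For approximate privacy we use fingerprinting \citep{BUV}, with the prior and score of \citet{Tardos}.

\subsection{Directions for Future Work}

Our results are information-theoretic. We do not give an efficient sampler for the exponential mechanism in high dimension, and we have not optimized constants. The best dependence on $\eta$ in Theorem~\ref{thm:one} is open. So is the exact polynomial price at $A\ge\sqrt d$ when the inversion may have $\delta>0$. Finally, the records in Theorem~\ref{thm:sep} are polytopes with exponentially many vertices. It would be useful to know the largest separation for records with short descriptions.

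\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} gives the general inversion algorithm. Sections~\ref{sec:one} and~\ref{sec:many} apply it in one and in $d$ dimensions. Section~\ref{sec:lower} proves the lower bounds. The appendix states the results from convex geometry that we cite.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $\vol$ is Lebesgue measure. The constants $c,C$ may change from line to line, while numbered constants are fixed. For a random set $S$, the event $\{\theta\in S\}$ is assumed jointly measurable in $\theta$ and the randomness. The suprema over $\theta$ used below are universally measurable, which is all we need. We set $0/0=0$ and $r/0=\infty$ for $r>0$.

\subsection{Differential Privacy}

Call $h:\Omega^n\to[0,\infty]$ \emph{$\eps$-stable} if $h(x)\le e^\eps h(x')$ for all neighbors $x,x'$. A test is $\eps$-private exactly when its probabilities of acceptance and of rejection are both $\eps$-stable.

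Suprema and infima of $\eps$-stable functions are $\eps$-stable. Stability parameters add under products and quotients, and are multiplied by $p$ under a $p$th power. A stable function that equals $0$ or $\infty$ on one dataset does so on all of them.

\begin{lemma}[Exponential mechanism, \citealp{MT}]\label{lem:exp}
Suppose $x\mapsto w_x(\omega)$ is $\eps$-stable for each $\omega$, and $0<\int w_x(\omega)\,d\omega<\infty$. Then sampling $\omega$ with density proportional to $w_x$ is $2\eps$-private.
\end{lemma}

We also use two facts from \citet{DMNS}. Privacy parameters add under adaptive composition. And under an $\eps$-private algorithm, the probabilities of an event on any two datasets in $\Omega^n$ are within a factor $e^{\eps n}$ (group privacy).

\section{A differentially private inversion from an enclosure rule}\label{sec:alg}

In this section we reduce private inversion to the following geometric task.

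\begin{definition}[Enclosure rule]
An \emph{$(N,a,\Lambda)$-enclosure rule} is a continuous map from tuples $\omega\in(\R^d)^N$ to compact convex sets $S_\omega$ with the following property. If $K$ is convex with $0<\vol K<\infty$, and $\omega$ consists of $N$ independent uniform points of $K$, then
$$\P\big(K\subseteq S_\omega\text{ and }\vol S_\omega\le a\vol K\big)\ge1/\Lambda .$$
\end{definition}

Necessarily $a\ge1$ and $\Lambda\ge1$.

\begin{theorem}\label{thm:general}
Suppose an $(N,a,\Lambda)$-enclosure rule exists in $\R^d$. Let $k\ge2$ and $p\ge2kN$. For every convex $\eps$-private family $\varphi$, there is a $4(k^2+2k+2p)\eps$-private algorithm that outputs a convex set $S(x)$ such that, for all $x$ and $\theta$, we have $\P(\theta\in S(x))\ge\varphi_x(\theta)$ and
$$\E[\vol S(x)]\le a\left(\frac k{k-1}\right)^3(k+1)^{1/k}\,(2\Lambda)^{1/p}\;\Pi(x).$$
\end{theorem}

The success probability of the rule enters only through $\Lambda^{1/p}$, so it may be very small. The factor in front of $\Pi(x)$ tends to $a$ as $k$ and $p$ grow.

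\begin{proof}
We omit the subscript $x$. Let $f=\varphi/(1-\varphi)\in[0,\infty]$ be the odds of acceptance. It is quasi-concave in $\theta$ and $2\eps$-stable in $x$. The convex set $K_0=\{f>0\}$ does not depend on $x$. If $\vol K_0=0$, we output $K_0$ and are done. Otherwise define, for $t,v>0$,
$$M(t)=\int\min\{1,f(\theta)/t\}^k\,d\theta,\qquad t(v)=\inf\{t>0:M(t)\le v\}\in[0,\infty].$$
Thus $M(t)$ is a smoothed volume of the level set $\{f\ge t\}$. The integrand is at most $(1+1/t)\varphi$. So $M$ is finite, positive, continuous and non-increasing, and $M(t)\uparrow\vol K_0$ as $t\downarrow0$. Put
$$\bar w=\frac k{k-1},\qquad D=(2\Lambda)^{1/p},\qquad\kappa=\bar w\,(k+1)^{1/k}D .$$

\medskip\noindent\textbf{Algorithm 1} (private inversion).
\begin{enumerate}
\item Draw $O>0$ with $\P(O>s)=1/(1+s)$. Let $u=O/\kappa$ and $m=M(u)$.
\item Draw $v>0$ with density proportional to
$$h(v)=\min\{1,u/t(v)\}^k\,\min\{1,m/v\}^{k+1}.$$
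If $v\ge\vol K_0$, output $K_0$ and stop.
\item For $\omega=(y_1,\dots,y_N)$, let
$$\lo(\omega)=\min\{t(v),f(y_1),\dots,f(y_N)\},\qquad\hi(\omega)=\sup_{\theta\notin S_\omega}f(\theta).$$
Draw $\omega$ from $\{\omega:\vol S_\omega\le av\}$ with density proportional to $\min\{1,\lo(\omega)/\hi(\omega)\}^p$.
\item Output $S_\omega$.
\end{enumerate}

The analysis rests on two claims, which we prove at the end.

\paragraph{Claim 1:} Step 2 is well defined, $\E[v\mid u]\le\bar w\,m$, and $\E[t(v)^k\mid u]\le(k+1)u^k$.

\paragraph{Claim 2:} If $v<\vol K_0$ and $t(v)<\infty$, then Step 3 is well defined, and for all $\theta\in K_0$,
$$\P(\theta\notin S\mid u,v)\le\big(D\,t(v)/f(\theta)\big)^p .$$

\paragraph{Privacy:} The value $u$ is independent of the data. For neighbors $x,x'$ we have $M_{x'}(e^{2\eps}t)\le M_x(t)$, so $t(v)$ is $2\eps$-stable. For fixed $u$, the quantity $m$ is $2k\eps$-stable. Hence $h(v)$ is $2k(k+2)\eps$-stable.

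Given $v$, neither the stopping condition nor the domain in Step 3 depends on the data. Both $\lo(\omega)$ and $\hi(\omega)$ are $2\eps$-stable, so the weight in Step 3 is $4p\eps$-stable. Lemma~\ref{lem:exp} and composition give the privacy parameter $4k(k+2)\eps+8p\eps$.

\paragraph{Coverage:} There is nothing to prove for $\theta\notin K_0$. Fix $\theta\in K_0$ and write $f=f(\theta)$. If the algorithm stops in Step 2, it covers $\theta$. Since $\min\{1,r^p\}\le r^k$ for all $r\ge0$, the two claims give
$$\P(\theta\notin S\mid u)\le\min\big\{1,(k+1)(Du/f)^k\big\}=\min\big\{1,(O/(\bar wf))^k\big\}.$$
This is zero if $f=\infty$. Otherwise let $W$ be independent of $O$, with $\P(W>r)=\min\{1,r^{-k}\}$. Its mean is $\bar w$. By Jensen's inequality,
$$\P(\theta\notin S)\le\P(OW>\bar wf)=\E\left[\frac W{W+\bar wf}\right]\le\frac1{1+f}=1-\varphi(\theta).$$

\paragraph{Volume:} The output always has volume at most $av$. By Claim 1, $\E[\vol S]\le a\bar w\,\E[M(u)]$. For $\theta$ with $f=f(\theta)<\infty$, Jensen's inequality and $\kappa\bar w\ge1$ give
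$$\E\big[\min\{1,f/u\}^k\big]=\P(O<\kappa fW)=\E\left[\frac{\kappa fW}{1+\kappa fW}\right]\le\frac{\kappa\bar wf}{1+\kappa\bar wf}\le\kappa\bar w\,\varphi(\theta).$$
The final bound also holds when $f=\infty$. Integrating over $\theta$, we get $\E[\vol S]\le a\bar w^2\kappa\,\Pi(x)$, as stated.

\paragraph{Proof of Claim 1:} If $v\ge m$ then $t(v)\le u$, so $h(v)=(m/v)^{k+1}$. Therefore
$$\frac mk\le\int h(v)\,dv\le\int\min\{1,m/v\}^{k+1}\,dv=m+\frac mk .$$
Also $\E[v\mid u]\le\E[v\mid u,\,v\ge m]=\bar wm$. Wherever $h(v)>0$, the value $t(v)$ is finite and $(t(v)/u)^kh(v)\le\min\{1,m/v\}^{k+1}$. So $\E[(t(v)/u)^k\mid u]\le(m+m/k)/(m/k)=k+1$.

\paragraph{Proof of Claim 2:} Write $t=t(v)$. We have $t>0$ because $v<\vol K_0$, and $M(t)\le v$ by continuity. By Markov's inequality,
\begin{equation}\label{eq:growth}
\vol\{f\ge s\}\le(t/s)^k\,v\qquad(0<s\le t).
\end{equation}
So the set of tuples with $\lo(\omega)\ge s$ has measure at most $(t/s)^{kN}v^N$, and
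\begin{equation}\label{eq:lo}
\int\lo(\omega)^p\,d\omega\le v^N\int_0^tps^{p-1}(t/s)^{kN}\,ds=\frac p{p-kN}\,t^pv^N\le2t^pv^N .
\end{equation}

Let $Z$ be the normalizing constant in Step 3. We first check that $Z<\infty$. The weight vanishes outside $K_0^N$, which settles the case $\vol K_0<\infty$. If $\vol K_0=\infty$, choose finitely many points of $K_0$ whose hull has volume greater than $av$. Every convex set of volume at most $av$ misses one of them. So $\hi$ is bounded away from zero on the domain, and \eqref{eq:lo} gives $Z<\infty$.

Next we bound $Z$ from below. Let $s_*=\inf\{s>0:\vol\{f>s\}\le v\}$. Then $s_*>0$ because $v<\vol K_0$, and $s_*\le t$ by \eqref{eq:growth}. Moreover
$$\vol\{f>s_*\}\le v\le\vol\{f\ge s_*\}<\infty .$$
Let $K''=\{f\ge s_*\}$. It is convex with finite positive volume, so it is bounded. Let $K'=\{f>s_*\}$, or any single point of $K''$ if that set is empty. The convex sets $(1-\lambda)K'+\lambda K''$ lie between $K'$ and $K''$, and their volume is continuous in $\lambda\in[0,1]$. So one of them, $K$, has volume exactly $v$.

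If $\omega\in K^N$ and $K\subseteq S_\omega$, then $\lo(\omega)\ge s_*\ge\hi(\omega)$, and the weight of $\omega$ is $1$. The enclosure property for $K$ now gives $Z\ge v^N/\Lambda$.

Finally, $\theta\notin S_\omega$ implies $\hi(\omega)\ge f(\theta)$. By \eqref{eq:lo},
$$\P(\theta\notin S\mid u,v)\le\frac1Z\int\left(\frac{\lo(\omega)}{f(\theta)}\right)^pd\omega\le2\Lambda\left(\frac t{f(\theta)}\right)^p,$$
which proves the claim.
\end{proof}

\section{Inverting tests of a real parameter}\label{sec:one}

On the line, two points are enough for an enclosure rule.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\zeta=\eta/8$. Given $y_1,y_2$, extend the interval between them by $\zeta|y_1-y_2|$ at each end. If both points lie in an interval $K$, the result has length at most $(1+2\zeta)\vol K$. It contains $K$ whenever $y_1$ is in the leftmost $\zeta/3$ fraction of $K$ and $y_2$ is in the rightmost $\zeta/3$ fraction, since then $|y_1-y_2|\ge\vol K/3$. So this is a $(2,1+2\zeta,9/\zeta^2)$-enclosure rule.

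Apply Theorem~\ref{thm:general} with $k=\lceil C\eta^{-1}\log(2/\eta)\rceil$ and $p=4k$. For large $C$, the logarithm of the length factor is at most
$$2\zeta+\frac3{k-1}+\frac{\log(k+1)}k+\frac{\log(18/\zeta^2)}{4k}\le\frac\eta2\le\log(1+\eta).$$
The privacy parameter is $O(k^2\eps)$.
\end{proof}

For Theorem~\ref{thm:tight} we must first assemble unrelated one-sided tests into a convex family. This is possible because a supremum of acceptance probabilities of $\eps$-private tests is again $\eps$-private.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Translate so that $\theta_0=0$. Let $I$ be an $\eps$-private interval with coverage $1-\alpha$. The test that accepts $H_t$ when $t\in\conv(I\cup\{0\})$ is $\eps$-private and has level $\alpha$. Integrating its acceptance probability under $P_0$ over $t$ gives the second inequality. This is the argument of Karwa and Vadhan.

For the first inequality, assume $\int\beta_\eps<\infty$ and fix $\zeta>0$. For each $j\in\mathbb Z$, choose an $\eps$-private level-$\alpha$ test of $H_{2^j}$ whose acceptance probability $\psi_j$ satisfies $\E_{P_0}[\psi_j]\le\beta_\eps(2^j)+\zeta4^{-|j|}$. Define
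$$\varphi_x(\theta)=\sup_{i\ge j}\psi_i(x)\qquad\text{for }2^j\le\theta<2^{j+1}.$$
Define $\varphi$ in the same way for $\theta<0$, and set $\varphi_x(0)=1$. Each of these tests is $\eps$-private and has level $\alpha$, and each $\varphi_x$ is quasi-concave.

The function $\beta_\eps$ is non-increasing on $(0,\infty)$, so $\sum_i2^{i-1}\beta_\eps(2^i)\le\int_0^\infty\beta_\eps$. Hence
$$\E_{P_0}\int_0^\infty\varphi_X(\theta)\,d\theta\le\sum_j2^j\sum_{i\ge j}\E_{P_0}[\psi_i]=\sum_i2^{i+1}\E_{P_0}[\psi_i]\le4\int_0^\infty\beta_\eps+C\zeta,$$
and likewise on the negative axis. In particular $\Pi(x)$ is finite for some $x$, and so for all $x$ by stability.

Apply Theorem~\ref{thm:one} with $\eta=1/4$. The resulting interval is $C\eps$-private and has coverage $1-\alpha$. It contains $0$ almost surely, and its expected length under $P_0$ is at most $5\int\beta_\eps+C\zeta$. Let $\zeta\to0$.
\end{proof}

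\section{Inverting tests of a vector parameter}\label{sec:many}

In $\R^d$ we take the hull of all the points but one, and dilate it about the remaining point.

\begin{lemma}\label{lem:hull}
Let $\tau>1$ and $\Lambda=2(d+1)^d$. There is an $(N,\tau^d,\Lambda)$-enclosure rule with
$$d\le N\le Cd\,(1-1/\tau)^{-2d}.$$
If $2\le\tau\le2d$, then $N\le Cd\,e^{4d/\tau}$, and the same map is an $(N,(C_1\sqrt\tau)^d,\Lambda)$-enclosure rule.
\end{lemma}

The covering part of the proof follows \citet{Naszodi}, who dilates about the centroid. Our rule does not know the centroid, so it guesses a center. The guess costs only the factor $(d+1)^d$ in $\Lambda$.

\begin{proof}
Let $\gamma=e^{-2}(1-1/\tau)^d$, $N_0=\lceil Cd/\gamma^2\rceil$ and $N=N_0+1$. For $\omega=(y_0,\dots,y_{N_0})$ put
$$Q=\conv\{y_1,\dots,y_{N_0}\},\qquad S_\omega=y_0+\tau(Q-y_0).$$
Fix $K$, which we may take to be closed. Let $\depth(y)$ be the infimum of $\vol(H\cap K)/\vol K$ over closed halfspaces $H$ containing $y$. For $y'\in K$ and $\lambda\in(0,1)$, the homothety $z\mapsto(1-\lambda)z+\lambda y'$ maps $K$ into itself. Therefore
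\begin{equation}\label{eq:depth}
\depth\big((1-\lambda)y+\lambda y'\big)\ge(1-\lambda)^d\depth(y).
\end{equation}

\paragraph{Covering:} The centroid $z_0$ of $K$ has depth at least $1/e$ (Proposition~\ref{prop:grunbaum}). By \eqref{eq:depth} with $\lambda=1/(d+1)$, every point of $z_0+(K-z_0)/(d+1)$ has depth at least $e^{-2}$. The point $y_0$ falls in this set with probability $(d+1)^{-d}$. When it does, \eqref{eq:depth} with $\lambda=1/\tau$ shows that every point of $y_0+(K-y_0)/\tau$ has depth at least $\gamma$.

By Proposition~\ref{prop:net}, with probability at least $3/4$ every closed halfspace of relative volume at least $\gamma$ contains one of $y_1,\dots,y_{N_0}$. A point outside $Q$ lies in a closed halfspace disjoint from $Q$. So on this event $Q$ contains every point of depth at least $\gamma$. The two events together give $K\subseteq S_\omega$.

\paragraph{Volume:} We always have $\vol S_\omega=\tau^d\vol Q\le\tau^d\vol K$. If $2\le\tau\le2d$, then $1/\gamma\le e^{2+2d/\tau}$. This gives the second bound on $N$, and also $\log(2N_0/d)\le Cd/\tau$. By Proposition~\ref{prop:random}, with probability at least $3/4$ we have $\vol Q\le(C_1/\sqrt\tau)^d\vol K$, and so $\vol S_\omega\le(C_1\sqrt\tau)^d\vol K$.

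The two events concerning $Q$ hold together with probability at least $1/2$, and they are independent of $y_0$. So the rule succeeds with probability at least $1/\Lambda$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $A_0=28\sqrt2\,C_1$.

\paragraph{Case 1: $A\ge A_0$.} Use Lemma~\ref{lem:hull} with $\tau=\min\{2d,(A/(28C_1))^2\}\in[2,2d]$. Apply Theorem~\ref{thm:general} with $k=2$ and $p=4N$. Since $p\ge4d$, we have $(2\Lambda)^{1/p}\le(4(d+1))^{1/4}\le2^d$. So the volume factor is at most
$$(C_1\sqrt\tau)^d\cdot8\sqrt3\cdot2^d\le(28C_1\sqrt\tau)^d\le A^d .$$
The privacy parameter is $O(N\eps)$, and $N\le Cd\,e^{4d/\tau}\le Cd\,e^{Cd/A^2}$.

\paragraph{Case 2: $1<A<A_0$.} Use Lemma~\ref{lem:hull} with $\tau=\sqrt A$. Choose $k\ge2$ so that $(k/(k-1))^3(k+1)^{1/k}\le A^{1/4}$, and let $p=\max\{2kN,\,4\log(2\Lambda)/\log A\}$. The volume factor is at most $A^{d/2}A^{1/2}\le A^d$, so $F(d,A)$ is finite. If also $A\ge2$, then $k$ can be taken to be a universal constant and $p\le e^{Cd}$. Since $A<A_0$, this is at most $e^{C'd/A^2}$ for a universal $C'$.
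\end{proof}

\section{Lower bounds for inversion}\label{sec:lower}

Both lower bounds use one family of tests. A record is a polytope contained in $B$, possibly empty. We think of it as a region that is known to contain the parameter. For $0\le s\le n$, let
$$K_s(x)=\conv\{y\in B:y\text{ lies in at least }s\text{ of the records }x_1,\dots,x_n\}.$$
For $\theta\in B$, let $D_x(\theta)=\max\{s:\theta\in K_s(x)\}$. This way of making a count quasi-concave is due to \citet{KMST}. For a parameter $L>0$, define
\begin{equation}\label{eq:tests}
\varphi_x(\theta)=\frac1{1+e^{L-\eps D_x(\theta)}}\quad\text{for }\theta\in B,\qquad\varphi_x(\theta)=0\quad\text{otherwise}.
\end{equation}

\begin{lemma}\label{lem:tests}
The tests \eqref{eq:tests} form a convex $\eps$-private family. A point that lies in every record is rejected with probability at most $e^{L-\eps n}$. Moreover,
$$\Pi(x)\le\vol\conv(x_1\cup\dots\cup x_n)+e^{-L}\vol B .$$
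\end{lemma}

\begin{proof}
The sets $K_s(x)$ are convex and nested, so $\varphi_x$ is quasi-concave. For neighbors, $K_s(x)\subseteq K_{s-1}(x')$, so $D_x(\theta)$ changes by at most $1$. The logarithms of the logistic function and of its complement are $1$-Lipschitz, which gives privacy. Finally, $D_x=n$ on the intersection of the records, and $D_x=0$ outside the hull of their union.
\end{proof}

\subsection{Lower bounds on the price of inversion}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\eps\in(0,1]$. Suppose $N$ and $L$ are such that
\begin{equation}\label{eq:small}
\vol\conv V\le e^{-L}\vol B\quad\text{for every set $V$ of $N$ points in $B$.}
\end{equation}
Let $n=\lceil(L+\log(4N))/\eps\rceil$, and let $S$ be an $F\eps$-private $A$-inversion of \eqref{eq:tests}. Put $q=8A^de^{-L}$, and consider the event
$$E_V=\{V\subseteq S\text{ and }\vol S\le q\vol B\}.$$

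Suppose all $n$ records equal $\conv V$. By Lemma~\ref{lem:tests}, each point of $V$ is missed with probability at most $1/(4N)$, and $\E[\vol S]\le2A^de^{-L}\vol B$. A union bound and Markov's inequality give $\P(E_V)\ge1/2$. By group privacy, $\P(E_V)\ge e^{-F\eps n}/2$ on the dataset whose records are all empty.

Now let $V$ consist of $N$ independent uniform points of $B$. On the dataset of empty records, $S$ is independent of $V$, so $E_V$ has probability at most $q^N$. Hence $e^{-F\eps n}/2\le q^N$, which gives
\begin{equation}\label{eq:packing}
F\ge\frac{N(L-d\log A-\log8)-\log2}{L+\log(4N)+1}.
\end{equation}

\paragraph{The factor $d$:} Take $N=d$. The hull of $d$ points has volume zero, so \eqref{eq:small} holds for every $L$. Letting $L\to\infty$ in \eqref{eq:packing} gives $F(d,A)\ge d$.

\paragraph{The exponential factor:} Take $L=d\log(32A)$. By Proposition~\ref{prop:few}, there is $c_1\in(0,1)$ such that, with $y=c_1d/A^2$, condition \eqref{eq:small} holds for all $N\le d(e^y-1)$.

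If $y\ge1$, take $N=\lfloor d(e^y-1)\rfloor\ge de^y/4$. The numerator of \eqref{eq:packing} is at least $Nd\log2$, and the denominator is at most $Cd\log A$. So $F(d,A)\ge c\,de^y/\log A$. If $y<1$, the same inequality follows from $F(d,A)\ge d$.
\end{proof}

\subsection{Lower bounds on sample complexity with approximate privacy}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $y=c_1d/A^2$ as above. The assumption $A\le c\sqrt d$ lets us take $y\ge2$. Put $N=\lceil e^y/2\rceil$. Then $\sqrt N\ge e^{y/4}$ and $N+1\le e^y-1$. So the hull of any $N+1$ points of $B$ has volume at most $(2A)^{-d}\vol B$.

A distribution in the model is given by points $v_0,\dots,v_N\in B$ and weights $p_0,\dots,p_N\in[0,1]$, exactly one of which equals $1$. The $i$th record is $\conv\{v_j:X_{ij}=1\}$, where the $X_{ij}\sim\mathrm{Bernoulli}(p_j)$ are independent. The parameter is the point with weight $1$. It is identifiable, since it is the only point that lies in the record with probability one.

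\paragraph{Part (1):} Use the tests \eqref{eq:tests} with $L=d\log(2A)$. By Lemma~\ref{lem:tests}, the true parameter is rejected with probability at most $e^{L-\eps n}\le\alpha$. Also $\Pi(X)\le2(2A)^{-d}\vol B\le A^{-d}\vol B$ almost surely.

\paragraph{Part (2):} Let $S$ be a $(1,\delta)$-differentially private $(1-\alpha)$-level confidence set. Set $v_0=0$ and $p_0=1$. For $j=1,\dots,N$, independently draw $v_j$ uniformly from $B$ and $p_j$ from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Define
$$U_{ij}=\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad T_i=\sum_{j=1}^N\mathbf 1\{v_j\in S\}\,U_{ij},\qquad g(p)=\P(v_1\in S\mid p_1=p).$$
The function $g$ is a polynomial in $p$, and so is defined on all of $[0,1]$. We compute $\sum_i\E[T_i]$ and then bound it using privacy.

Differentiating the Bernoulli likelihood gives
$$p(1-p)\,g'(p)=\E\Big[\mathbf 1\{v_1\in S\}\sum_{i=1}^n(X_{i1}-p)\ \Big|\ p_1=p\Big].$$
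Divide by $\sqrt{p(1-p)}$ and integrate against the density of $p_1$. By symmetry in $j$,
\begin{equation}\label{eq:corr}
\sum_{i=1}^n\E[T_i]=\frac N\pi\,\big(g(1)-g(0)\big).
\end{equation}

Let $S'$ be the output when the $i$th record is replaced by $\{0\}$, and define $T_i'$ as $T_i$ with $S'$ in place of $S$. Given the points and weights, the variables $U_{i1},\dots,U_{iN}$ are independent of each other and of $S'$, with mean $0$ and variance $1$. So $\E[T_i']=0$ and $\E[(T_i')_+]=\frac12\E|T_i'|\le\frac12\sqrt N$.

Given also the whole matrix $X$, the variable $(T_i)_+$ is a function of $S$ bounded by $\sum_j|U_{ij}|$. Integrating the privacy inequality over its level sets, and then taking expectations,
$$\E[T_i]\le e\,\E[(T_i')_+]+\delta\sum_j\E|U_{ij}|\le2\sqrt N+\delta N .$$
Take $c\le c_1/4$ in the statement, so that $n\le\sqrt N/100$. With \eqref{eq:corr} we obtain
$$g(1)-g(0)\le\pi\big(2n/\sqrt N+n\delta\big)\le3\pi/100<1/6 .$$

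If $p_1=1$ and $p_0$ is lowered to $1-\zeta$, the distribution is in the model and has parameter $v_1$. So $v_1$ is covered with probability at least $1-\alpha$. Letting $\zeta\to0$ gives $g(1)\ge1-\alpha\ge1/2$, and hence $g(0)>1/3$.

If $p_1=0$, the distribution is in the model and the data are independent of $v_1$. So $g(0)$ is an average of $\E_P[\vol(S\cap B)]/\vol B$ over distributions $P$ in the model. For one of them, $\E_P[\vol S]\ge\frac13\vol B$.
\end{proof}

\subsection{The assumptions on the tests}\label{sec:assume}

\paragraph{Convexity:} Without quasi-concavity the price is infinite, even for $d=1$. Let the records be finite subsets of $B$, and omit all convex hulls in \eqref{eq:tests} and in the proof of \eqref{eq:packing}. Condition \eqref{eq:small} then holds for all $N$ and $L$. Letting $L\to\infty$ gives $F\ge N$ for every $N$.

\paragraph{Tests with $\delta>0$:} Suppose the tests are quasi-concave but only $(\eps,\delta)$-differentially private, and vanish outside a convex set $\Theta$ of finite volume. Put $b=\delta/(e^\eps-1)$, and replace $\varphi$ on $\Theta$ by $(\varphi+b)/(1+2b)$. Since $\delta+b=e^\eps b$, this is a convex $\eps$-private family. Acceptance probabilities fall by at most $b$, and $\Pi$ grows by at most $b\vol\Theta$. So all our upper bounds apply with these two additive terms, and the confidence set satisfies pure privacy.

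Some restriction on $\Theta$ is needed here. Let the records be nonnegative integer powers of $5A$. Test each $\theta\ge0$ by adding truncated Laplace noise to $\#\{i:x_i\ge\theta\}$ and accepting if the result exceeds $n/2$. For some $n=O(\eps^{-1}\log(2/\delta))$, these $(\eps,\delta)$-private tests always accept $\theta\le\min_ix_i$ and always reject $\theta>\max_ix_i$. Any $A$-inversion therefore has $\min_ix_i\le\vol S\le4A\max_ix_i$ with probability at least $3/4$. Rounding $\vol S$ down to a power of $5A$ gives a value between the smallest and the largest record. On an infinite ordered domain, no $(1/5,1/(50n^2))$-differentially private algorithm does this with probability $3/4$ on all inputs \citep{BNSV}.

\section{Appendix: Facts from convex geometry}

Here $K\subset\R^d$ is a compact convex set of positive volume.

\begin{proposition}[\citealp{Grunbaum}]\label{prop:grunbaum}
Every closed halfspace that contains the centroid of $K$ contains at least a $1/e$ fraction of its volume.
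\end{proposition}

\begin{proposition}[Nets for halfspaces, \citealp{HW,BEHW}]\label{prop:net}
Let $\gamma\in(0,1/2)$, and draw $N\ge C(d/\gamma)\log(1/\gamma)$ independent points from a probability measure on $\R^d$. With probability at least $3/4$, every closed halfspace of measure at least $\gamma$ contains one of them.
\end{proposition}

\begin{proposition}[Volume of a random polytope]\label{prop:random}
Let $Q$ be the convex hull of $N\ge4d$ independent uniform points of $K$. With probability at least $3/4$,
$$\vol Q\le\left(C\sqrt{\frac{\log(2N/d)}d}\right)^d\vol K .$$
\end{proposition}

For $N\le e^d$, \citet{DGT} prove this with $CL_K$ in place of $C$, where $L_K$ is the isotropic constant of $K$. \citet{KL} prove that $L_K$ is bounded by a universal constant. For $N>e^d$ the statement follows from $Q\subseteq K$.

\begin{proposition}[Polytopes with few vertices, \citealp{BF,CP,Gluskin}]\label{prop:few}
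For every set $V$ of $N$ points in the unit ball $B$,
$$\vol\conv V\le\left(C\sqrt{\frac{\log(1+N/d)}d}\right)^d\vol B .$$
\end{proposition}

\begin{thebibliography}{99}\small

\bibitem[Awan and Slavkovi\'c(2020)]{AS} J.~Awan and A.~Slavkovi\'c. Differentially private inference for binomial data. \emph{Journal of Privacy and Confidentiality}, 10(1), 2020.

\bibitem[Awan and Vadhan(2023)]{AV} J.~Awan and S.~Vadhan. Canonical noise distributions and private hypothesis tests. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Awan and Wang(2025)]{AW} J.~Awan and Z.~Wang. Simulation-based, finite-sample inference for privatized data. \emph{Journal of the American Statistical Association}, 120, 2025.

\bibitem[B\'ar\'any and F\"uredi(1988)]{BF} I.~B\'ar\'any and Z.~F\"uredi. Approximation of the sphere by polytopes having few vertices. \emph{Proceedings of the AMS}, 102, 1988.

\bibitem[Beimel et~al.(2013)]{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.

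\bibitem[Blumer et~al.(1989)]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Brazitikos et~al.(2017)]{BCH} S.~Brazitikos, G.~Chasapis, and L.~Hioni. Random approximation and the vertex index of convex bodies. \emph{Archiv der Mathematik}, 108, 2017.

\bibitem[Bun et~al.(2014)]{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Bun et~al.(2015)]{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem[Canonne et~al.(2019)]{CKMSU} C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith, and J.~Ullman. The structure of optimal private tests for simple hypotheses. In \emph{STOC}, 2019.

\bibitem[Carl and Pajor(1988)]{CP} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Inventiones Mathematicae}, 94, 1988.

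\bibitem[Chen et~al.(2026a)]{CPA} Y.-W.~Chen, R.~Pasupathy, and J.~Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.

\bibitem[Chen et~al.(2026b)]{CCA} Y.-W.~Chen, Y.~H.~Cho, and J.~Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.

\bibitem[Dafnis et~al.(2009)]{DGT} N.~Dafnis, A.~Giannopoulos, and A.~Tsolomitis. Asymptotic shape of a random polytope in a convex body. \emph{Journal of Functional Analysis}, 257, 2009.

\bibitem[Drechsler et~al.(2022)]{Drechsler} J.~Drechsler, I.~Globus-Harris, A.~McMillan, J.~Sarathy, and A.~Smith. Nonparametric differentially private confidence intervals for the median. \emph{Journal of Survey Statistics and Methodology}, 10, 2022.

\bibitem[Du et~al.(2020)]{Du} W.~Du, C.~Foot, M.~Moniot, A.~Bray, and A.~Groce. Differentially private confidence intervals. arXiv:2001.02285, 2020.

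\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Gao and Sheffet(2021)]{GS} Y.~Gao and O.~Sheffet. Differentially private approximations of a convex hull in low dimensions. In \emph{ITC}, 2021.

\bibitem[Gluskin(1989)]{Gluskin} E.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64, 1989.

\bibitem[Gr\"unbaum(1960)]{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

\bibitem[Hardt and Talwar(2010)]{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Haussler and Welzl(1987)]{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2, 1987.

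\bibitem[Kaplan et~al.(2020a)]{KSS} H.~Kaplan, M.~Sharir, and U.~Stemmer. How to find a point in the convex hull privately. In \emph{SoCG}, 2020.

\bibitem[Kaplan et~al.(2020b)]{KMST} H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. In \emph{NeurIPS}, 2020.

\bibitem[Karwa and Vadhan(2018)]{KV} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. In \emph{ITCS}, 2018. arXiv:1711.03908.

\bibitem[Klartag and Lehec(2025)]{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35, 2025.

\bibitem[Mahpud et~al.(2026)]{MOS} B.~Mahpud, D.~Omer, and O.~Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606, 2026.

\bibitem[McSherry and Talwar(2007)]{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

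\bibitem[Nasz\'odi(2019)]{Naszodi} M.~Nasz\'odi. Approximating a convex body by a polytope using the epsilon-net theorem. \emph{Discrete and Computational Geometry}, 61, 2019.

\bibitem[Pandey et~al.(2026)]{PSLM} S.~Pandey, P.~Sarkar, P.-L.~Loh, and D.~Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.

\bibitem[Pratt(1961)]{Pratt} J.~Pratt. Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56, 1961.

\bibitem[Tardos(2008)]{Tardos} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55, 2008.

\end{thebibliography}
\end{document}
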